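# Separating Monotone Games from Games Without Equilibria Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concavity guarantees that a continuous game has a Nash equilibrium, and strict monotonicity guarantees that it has only one. Both conditions are NP-hard to verify for polynomial payoffs. One might still hope to certify games that are monotone by a wide margin, or to find a weaker condition that gives the same guarantees and is easier to check. We rule out both. For every $\delta>0$, it is NP-hard to tell whether a two-player zero-sum game with cubic payoffs on boxes has its Jacobian within $\delta$ of $-I$ everywhere, or has no Nash equilibrium even up to a constant fraction of the payoff range. More generally, every nontrivial property that follows from monotonicity and is inherited by affine restrictions is coNP-hard. We also show that it is NP-hard to tell a convex quartic form from one that takes negative values. Thus convex quartic minimization has no system of short optimality certificates unless NP = coNP. Both degrees are the smallest possible. The proofs rest on a variant of Håstad's theorem on parity constraints in which soundness holds in operator norm. Finally, we apply the results to extensive-form games with imperfect recall.

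## 1 Introduction

In a continuous game, each of $n$ players picks an action $x_i$ from a compact convex set $\mathcal X_i$ and receives a payoff $u_i(x_1,\dots,x_n)$. Before using such a model, one wants to know whether it has a Nash equilibrium, whether the equilibrium is unique, and whether the players can learn it. The standard answers come from Rosen [24]. *Concave* games have equilibria. Strictly *monotone* games have exactly one, and simple learning rules converge to it [19].

Leon, Sakos, Sim and Varvitsiotis [18] asked whether these hypotheses can be checked when the payoffs are polynomials. Building on [1, 2], they showed that this is NP-hard already for cubic payoffs on boxes. They also constructed sum-of-squares (SOS) hierarchies that certify every strictly monotone game at some finite level.

This hardness result leaves room in two directions. First, it concerns exact membership in the monotone cone, so an efficient test might still accept every game deep inside the cone. Second, it concerns Rosen's hypotheses and not his conclusions. Indeed, the games in those reductions always have an equilibrium. A modeler would be just as content with quasi-concavity, pseudo-monotonicity, variational stability, or any other condition that yields the same conclusions. This leads to a much more modest request:

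> *Is there an efficient test that accepts every game that is monotone by a wide margin, and accepts only games that have an equilibrium?*

The question has a counterpart in optimization. Every convex form of even degree is nonnegative, and Parrilo asked whether it must be a sum of squares. That would have placed a tractable cone between the convex forms and the nonnegative ones. Blekherman [9] showed that the SOS cone is not such a cone, and Saunderson [25] gave an explicit example. One can ask whether any other tractable set lies in between.

**Our Techniques and Contributions.** We answer both questions negatively, unless P = NP. We start from the game $u_i=-\frac12\|x_i\|^2$, in which the players do not interact, and add a cubic form $T$ that scores a system of parity constraints. If most constraints can be satisfied, then $T$ is large at some vertex of the box, and we use this to destroy all equilibria. In the other case, Håstad's theorem [14] makes the *values* of $T$ small.

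Small values do not give monotonicity. For that, the Hessian of $T$ must be small in operator norm at every point, and a small satisfiable subsystem can produce a large eigenvalue while barely affecting the values. We overcome this in two steps. Running Håstad's test on an expanding constraint graph controls one of the three off-diagonal blocks of the Hessian. A product of three rotated copies, as in Chan's direct sum [10], then controls all three.

Our main results are the following.

- It is NP-hard to tell a cubic zero-sum game that is arbitrarily close to the non-interacting game from one that has no approximate equilibrium (cf. Theorem 3.1). A similar gap holds for uniqueness in games known to be concave (cf. Theorem 3.3).
- Any fixed polynomial game can be hidden in this way (cf. Theorem 4.2). Hence every nontrivial hereditary relaxation of monotonicity is coNP-hard (cf. Corollary 4.3).
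- It is NP-hard to tell a convex quartic form from one that takes negative values. This extends the gap for games to balls and simplices (cf. Theorem 5.1 and Corollary 5.2).
- The gap already occurs in imperfect-recall games with one chance move and at most three binary decisions (cf. Section 6).

## 2 Preliminaries

### 2.1 Polynomial Games over Boxes

Unless stated otherwise, a game $\mathscr G$ has action sets $\mathcal X_i=[-1,1]^{m_i}$, and its payoffs are polynomials with rational coefficients. We write $\mathcal X=\prod_i\mathcal X_i$ and $N=\sum_i m_i$. The *degree* of the game is the largest degree of a payoff. The norm $\|\cdot\|$ is the Euclidean norm on vectors and the operator norm on matrices.

A profile $x\in\mathcal X$ is an *$\varepsilon$-Nash equilibrium* if no player can gain more than $\varepsilon$ by changing their own action. For $\varepsilon=0$ it is a *Nash equilibrium*.

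### 2.2 Monotone & Nearly Decoupled Games

The *pseudogradient* is $v=(\nabla_{x_1}u_1,\dots,\nabla_{x_n}u_n)$, and $J(x)$ denotes its Jacobian. The game is *concave* if each $u_i$ is concave in $x_i$. It is *monotone* if $J(x)+J(x)^{\mathsf T}\preceq0$ on $\mathcal X$. Monotone games are concave.

**Definition 2.1 (Nearly Decoupled Games).** Let $0<\delta<1$. A game is *$\delta$-decoupled* if $v(0)=0$ and
$$\|J(x)+I\|\le\delta\qquad\text{for all }x\in\mathcal X .$$

Such a game is strongly monotone, with condition number at most $(1+\delta)/(1-\delta)$. The origin is its unique Nash equilibrium. Projected gradient play with step size one shrinks the distance to the origin by a factor $\delta$ in every round.

### 2.3 Gap Problems & Certificates

We say that *it is NP-hard to tell (A) from (B)* if some polynomial-time map sends unsatisfiable 3-CNF formulas to instances satisfying (A), and satisfiable formulas to instances satisfying (B). Any property that holds under (A) and fails under (B) is then coNP-hard.

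A *certificate system* for a property is a polynomial-time verifier that reads an instance and a string, and accepts only if the instance has the property. Examples are rational SOS decompositions, Lyapunov inequalities with checkable proofs, and feasible points of a dual program. We do not require that certificates be easy to find.

## 3 Certifying Existence and Uniqueness in Polynomial Games

Our first result shows that nearly decoupled games cannot be told apart from games that are far from having an equilibrium. All omitted proofs are in Appendix C.

**Theorem 3.1.** *For every $\delta\in(0,1)$, it is NP-hard to tell (A) from (B) for two-player zero-sum games of degree three:*

- *(A) The game is $\delta$-decoupled.*
- *(B) At every action profile, some player can gain at least $N/4$ by deviating.*

*This holds even if $|u_i|\le4N$ on $\mathcal X$ and every variable occurs in $O_\delta(1)$ monomials.*

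If the payoffs are divided by $4N$, they lie in $[-1,1]$, and the games in (B) have no $\varepsilon$-Nash equilibrium for any $\varepsilon<1/16$. This constant does not depend on $\delta$. Degree three is optimal, since quadratic games have a constant Jacobian and their monotonicity is decidable in polynomial time.

The theorem also limits the repair of a game by regularization, which [18, Section 4] measures with a gauge. Let $\mathscr G_\lambda$ be the game with payoffs $u_i-\lambda\|x_i\|^2$, and let $\lambda^*(\mathscr G)$ be the least $\lambda\ge0$ for which $\mathscr G_\lambda$ is monotone.

**Corollary 3.2.** *Fix $\delta\in(0,1)$ and $C>1$, and consider two-player games of degree three.*

1. *Every property that holds for all $\delta$-decoupled games and implies the existence of a Nash equilibrium is coNP-hard.*
2. *Unless NP = coNP, no certificate system for the existence of a Nash equilibrium has polynomial-size certificates for all $\delta$-decoupled games.*
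3. *Unless P = NP, no polynomial-time algorithm always finds a number $0\le\lambda\le C\lambda^*(\mathscr G)$ such that $\mathscr G_\lambda$ has a Nash equilibrium.*

Each $\delta$-decoupled game is certified at some finite level of the hierarchy of [18]. Statement 2 shows that no change of hierarchy makes all these certificates short, even if we ask only for existence.

For games known to be concave, existence is automatic and the issue is uniqueness. Call $x^\circ\in\mathcal X$ a *Minty point* if $\langle v(x),x-x^\circ\rangle\le0$ for all $x\in\mathcal X$. The existence of such a point is a common weak hypothesis in the analysis of learning [3, 19].

**Theorem 3.3.** *For every $\delta\in(0,1)$, it is NP-hard to tell (A) from (B) for games with $N$ scalar players and a common cubic payoff $u$ satisfying $\partial_i^2u=-1$ for all $i$:*

- *(A) The game is $\delta$-decoupled.*
- *(B) The game has no Minty point, and it has five Nash equilibria at pairwise distance at least $\sqrt N/9$. One of them pays $0$, and the others pay at least $N/3$.*

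*This holds even if each player interacts with $O_\delta(1)$ others.*

### 3.1 Parity Constraints with Spectral Soundness

All our reductions start from the same problem.

**Definition 3.4.** A *$D$-regular parity system* of size $m$ is a list $\mathcal E$ of $Dm$ tuples $(a,b,c,\sigma)\in[m]^3\times\{\pm1\}$ in which every index occurs exactly $D$ times in each of the first three positions. Its trilinear form is
$$T(x,y,z)=\frac1D\sum_{(a,b,c,\sigma)\in\mathcal E}\sigma\,x_ay_bz_c,\qquad x,y,z\in\mathbb R^m .$$
A $d$-linear form $L$ on $(\mathbb R^m)^d$ is *$\eta$-flat* if, for all $k\ne l$ and all $\xi_1,\dots,\xi_d$,
$$|L(\xi_1,\dots,\xi_d)|\le\eta\,\|\xi_k\|\,\|\xi_l\|\prod_{j\ne k,l}\|\xi_j\|_\infty .$$

By regularity and Cauchy–Schwarz, $T$ is always $1$-flat. In particular, $|T|\le m$ on the box.

**Theorem 3.5.** *For every $\eta\in(0,1)$ there is a $D$ such that it is NP-hard to tell (A) from (B) for $D$-regular parity systems:*

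- *(A) The form $T$ is $\eta$-flat.*
- *(B) There are $x^*,y^*,z^*\in\{\pm1\}^m$ with $T(x^*,y^*,z^*)\ge m/2$.*

The usual soundness guarantee, $|T|\le\eta m$ on the box, is what (A) says about sign vectors. Flatness also applies to vectors concentrated on a few coordinates, and this is what bounds the Hessian.

## 4 Hereditary Relaxations of Concavity & Monotonicity

Theorems 3.1 and 3.3 each hide one particular defect. We now show that any defect can be hidden.

**Definition 4.1.** A game $\mathscr H$ with payoffs $h_i$ is a *restriction* of $\mathscr G$ if there are injective real affine maps $A_i$, from player $i$'s box in $\mathscr H$ into player $i$'s box in $\mathscr G$, such that $h_i=u_i\circ(A_1,\dots,A_n)$ for all $i$. A property is *hereditary* if it passes from a game to its restrictions.

**Theorem 4.2.** *Fix $d\ge3$, $\delta\in(0,1)$, and an $n$-player game $\mathscr H$ of degree at most $d$. For $n$-player games $\mathscr G$ of degree at most $d$, it is NP-hard to tell (A) from (B):*

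- *(A) $\mathscr G$ is $\delta$-decoupled.*
- *(B) $\mathscr H$ is a restriction of $\mathscr G$.*

The restriction in (B) is exact. Taking for $\mathscr H$ any game that fails a given property, we obtain a statement in the spirit of Rice's theorem.

**Corollary 4.3.** *Fix $n\ge1$, $d\ge3$ and $\delta\in(0,1)$. Suppose that a hereditary property of $n$-player games of degree at most $d$ holds for all $\delta$-decoupled games. Then it either holds for every such game or is coNP-hard.*

This covers concavity, quasi-concavity, monotonicity with or without Rosen's weights, pseudo-monotonicity and quasi-monotonicity, along with their strict versions. The hypothesis on decoupled games cannot be dropped. For example, being zero-sum and being a potential game are both hereditary and easy to check.

## 5 Modifications for Quartic Forms & Other Action Sets

The cubic constructions use the box to bound one argument of $T$. In degree four we can dispense with the box. We measure $T$ against a convex form adapted to the parity system, whose curvature grows wherever a coordinate is large.

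**Theorem 5.1.** *Fix $\delta\in(0,1)$ and a rational quartic form $h$. Given quartic forms $f$ and $g$, where $g$ is a positive combination of terms $(\sum_{j\in S}w_j^2)^2$, it is NP-hard to tell (A) from (B):*

- *(A) $(1-\delta)\nabla^2g\preceq\nabla^2f\preceq(1+\delta)\nabla^2g$ everywhere. In particular, $f$ is convex.*
- *(B) $h=f\circ A$ for some injective linear map $A$.*

**Corollary 5.2.**

1. *It is NP-hard to tell a convex quartic form from one that takes a negative value. Hence every set of quartic forms lying between the convex and the nonnegative forms is coNP-hard.*
2. *It is NP-hard to tell a strongly convex quartic polynomial with minimum $0$ at the origin from one that is unbounded below.*
3. *For each $k$, fix an origin-symmetric convex body $B_k\subset\mathbb R^k$. For quartic two-player zero-sum games on $B_k\times B_k$, it is NP-hard to tell a monotone game from one with no Nash equilibrium. The same holds on a product of two simplices.*

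Statement 1 contains the hardness of both nonnegativity [21] and convexity [2] for quartic forms. Degree four is optimal, because a globally convex polynomial of lower degree is at most quadratic.

Convex polynomial programs can be solved in polynomial time [26]. By Statement 2, their solutions cannot in general be accompanied by a short proof of optimality, or of any finite lower bound, unless NP = coNP. A vanishing gradient convinces only a verifier who already knows that the objective is convex.

On two simplices, degree four is optimal in Statement 3 as well. A cubic game has an affine Jacobian, so its monotonicity can be checked at the polynomially many vertices.

## 6 Application: Extensive-Form Games with Imperfect Recall

In an extensive-form game with imperfect recall, expected payoffs are polynomials in the behavioral strategies [22], and equilibria need not exist [28]. Deciding whether they exist is hard [27], which motivates the use of monotonicity certificates in [18, Section 6]. Our gap applies to very shallow games of this kind.

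**Corollary 6.1.** *Consider two-player zero-sum extensive-form games with imperfect recall and payoffs $\pm1$, in which one chance move is followed by at most three binary decisions. It is NP-hard to tell (A) from (B):*

- *(A) The game is strongly monotone in behavioral strategies, and uniform play is its unique Nash equilibrium.*
- *(B) The game has no $\varepsilon$-Nash equilibrium in behavioral strategies for any $\varepsilon<1/16$.*

*Proof.* The payoff $u_1$ constructed for Theorem 3.1 is given by (1) below with $\lambda=\frac12$. Before like terms are merged, it is a list of monomials of degree two or three whose absolute coefficients sum to $16m=4N$.

Create one information set for each variable, with actions $\pm1$, and identify the variable with the expected action. Chance selects a monomial with probability proportional to its absolute coefficient. The information sets of its variables are then visited in turn. For a square, the same set is visited twice, as with the absent-minded driver. Player 1 receives the product of the actions times the sign of the coefficient. The expected payoff is $u_1/(4N)$, so Theorem 3.1 applies. ∎

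## 7 Discussion

We have shown that the difficulty of certifying concavity and monotonicity persists deep inside the monotone cone, and that it extends to the guarantees these conditions provide. Unless P = NP, every efficient sufficient condition for the existence of an equilibrium rejects some games whose players barely interact.

Two questions remain open. First, our $\delta$ is an arbitrary constant, and the number $D$ of monomials per variable grows very quickly as $\delta\to0$. Some growth is necessary. In a cubic game, the coefficient of each variable in $J+J^{\mathsf T}$ has rank $O(D)$, so the matrix cube theorem [7] gives a semidefinite certificate once $\delta\le c/\sqrt D$. We do not know whether this is the true threshold for certifying existence. Second, we do not settle cubic games on Euclidean balls.

## A Additional Related Work

**Convex and Nonnegative Forms.** The idea of hiding a hard polynomial in a small perturbation of a convex one is due to Blekherman. A quartic form with values in $[2/3,4/3]$ on the unit sphere is convex (see [25, Theorem 2.1]). Combining this with the hardness of approximating the $2\to4$ norm [6] excludes a polynomial-time algorithm for the problem in Corollary 5.2(1) under the Exponential Time Hypothesis. That route gives only a quasi-polynomial lower bound. To our knowledge, constant-factor NP-hardness of the $2\to4$ norm remains open; see [16] for recent work on this norm. Theorem 5.1 avoids the issue by perturbing a non-Euclidean form.

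**Equilibrium Problems.** Gap reductions for uniqueness and welfare are known for bimatrix games [11]. Hardness is also known for the Minty condition [3] and for existence under imperfect recall [27]. Those results do not promise that the good instances are strongly monotone. The algorithm of [3] finds an approximate first-order equilibrium or refutes the Minty condition. This is consistent with our results, since the origin is a first-order equilibrium in both cases of Theorem 3.1.

**Probabilistically Checkable Proofs.** The proof of Theorem 3.5 combines three known operations: concatenation with an expander [20], Håstad's test [14], and Chan's direct sum [10]. Our contribution there is to show that the combination has soundness in operator norm. Mixing properties of verifiers were used for other purposes in [15, 17]. The passage from bounded test vectors to spectral bounds is familiar from [8].

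## B Additional Preliminaries

A *projection game* consists of a bipartite multigraph $(U,V,E)$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_e\colon\Sigma_V\to\Sigma_U$ for each edge. A labeling $\ell$ satisfies the edge $e=(u,v)$ if $\pi_e(\ell_v)=\ell_u$. The *value* is the largest fraction of edges satisfied by a labeling. We use two standard results.

**Theorem B.1** ([4, 5, 23]; for regularity see [13]). *For every $\gamma>0$, there is a polynomial-time reduction from 3-SAT to biregular projection games whose degrees and alphabets depend only on $\gamma$. Satisfiable formulas yield value $1$, and unsatisfiable formulas yield value at most $\gamma$.*

**Theorem B.2** (powers of constant-degree expanders; see [12, Section 2]). *For every $\gamma>0$ there is a $k$ such that, on any given vertex set, one can construct in polynomial time a $k$-regular multigraph whose random-walk matrix has norm at most $\gamma$ on functions of mean zero.*

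**Lemma B.3.** *If a $d$-linear form $L$ is $\eta$-flat, then $\|\nabla^2L\|\le(d-1)\eta$ on $[-1,1]^{dm}$.*

*Proof.* The second derivative in the direction $(\dot\xi_1,\dots,\dot\xi_d)$ is a sum over ordered pairs $k\ne l$. Each term is $L$ with $\dot\xi_k,\dot\xi_l$ in positions $k,l$. So its absolute value is at most
$$\eta\sum_{k\ne l}\|\dot\xi_k\|\|\dot\xi_l\|\le(d-1)\eta\sum_k\|\dot\xi_k\|^2 .\qquad∎$$

## C Omitted Proofs from Main Text

The proof of Theorem 3.5, in Section C.3, is independent of the others. In the remaining proofs, $T$ is the form supplied by that theorem. We call its two cases *flat* and *planted*.

### C.1 Proofs of Theorem 3.1 and Corollary 3.2

Player 1 chooses $x=(x^1,x^2,x^3)\in[-1,1]^{3m}$, and player 2 chooses $y\in[-1,1]^m$, so $N=4m$. For $0\le\lambda\le\frac12$, put
$$\Phi_\lambda(x,y)=-\lambda\|x\|^2+\lambda\|y\|^2+7q(x,y),\qquad q=T(x^1,x^2,x^3)-T(x^1,x^2,y).\tag{1}$$
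The game has payoffs $u_1=-u_2=\Phi_{1/2}$. They are bounded by $16m$ in absolute value, and each variable occurs in at most $2D+1$ monomials.

*Flat case.* We have $v(0)=0$ and
$$J+I=7\operatorname{diag}(I_{3m},-I_m)\,\nabla^2q .$$
Applying Lemma B.3 to both terms of $q$ gives $\|J+I\|\le28\eta$. We take $\eta\le\delta/28$.

*Planted case.* Fix any profile $(x,y)$. Player 2 can deviate to $x^3$, which gives
$$\Phi_\lambda(x,x^3)=-\lambda\|x^1\|^2-\lambda\|x^2\|^2\le0 .$$
Player 1 can deviate to $(x^*,y^*,z^*)$ or to $(-x^*,y^*,-z^*)$. The resulting values of $q$ are $T(x^*,y^*,z^*)\mp T(x^*,y^*,y)$, and one of them is at least $m/2$. That deviation gives
$$\Phi_\lambda\ge\tfrac72m-3\lambda m\ge2m .$$
In the zero-sum game with payoff $\Phi_\lambda$, the gains from the two players' deviations therefore add up to at least $2m$. One player gains at least $m=N/4$. This proves Theorem 3.1.

Statement 1 of Corollary 3.2 is immediate. For Statement 2, polynomial-size certificates for the games in (A) would certify unsatisfiability, because no game in (B) has any certificate.

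For Statement 3, let $\mathscr G$ have payoffs $\pm7q$, and take $\eta<1/(28C)$. In the flat case its Jacobian has norm at most $28\eta$. Hence $\lambda^*(\mathscr G)\le14\eta$, and the algorithm must return $\lambda<\frac12$.

The payoffs of $\mathscr G_\lambda$ differ from $\pm\Phi_\lambda$ only by terms that the respective player does not control. So in the planted case, $\mathscr G_\lambda$ has no equilibrium for $\lambda\le\frac12$, and the algorithm must return $\lambda>\frac12$. It would therefore decide 3-SAT. ∎

### C.2 Proof of Theorem 3.3

Give each of the $N=3m$ coordinates of $x=(x^1,x^2,x^3)$ to a separate player, and let
$$u(x)=-\tfrac12\|x\|^2+5\,T(x^1,x^2,x^3).$$
Then $\partial_i^2u=-1$, and each player interacts with at most $2D$ others. In the flat case, Lemma B.3 shows that the game is $\delta$-decoupled for $\eta\le\delta/10$.

Consider the planted case. The origin is a Nash equilibrium with payoff $0$. A global maximizer $\bar x$ of $u$ on the box is also a Nash equilibrium, and $u(\bar x)\ge\frac52m-\frac32m=m$. Since $T$ is $1$-flat,
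$$m\le5\,T(\bar x)\le5\sqrt m\,\|\bar x^k\|\qquad(k=1,2,3).$$
So every block of $\bar x$ has norm at least $\sqrt m/5\ge\sqrt N/9$.

The payoff is invariant under the group of four maps that negate an even number of blocks. The orbit of $\bar x$, together with the origin, gives the five equilibria.

The set of Minty points is convex and invariant under the same group. If it were nonempty, averaging an orbit would show that it contains $0$. Then $\frac{d}{dt}u(t\bar x)=\langle v(t\bar x),\bar x\rangle\le0$ for $t\in(0,1]$, contradicting $u(\bar x)>u(0)$. ∎

### C.3 Proof of Theorem 3.5

In this proof, $\|\cdot\|_{L^2}$ is the norm for the uniform probability measure. Let $\gamma=(\eta/3)^4$, and take a projection game from Theorem B.1.

**Step 1: An expanding projection game.** Put the graph of Theorem B.2 on $V$. Let $W$ be a copy of $V$, and let $v_1(w),\dots,v_k(w)$ be the neighbors of $w$. Set $\Sigma_W=\Sigma_V^k$. For every $w\in W$, every $j\in[k]$, and every edge $e=(u,v_j(w))$, create an edge $(u,w)$ with the map $(\ell_1,\dots,\ell_k)\mapsto\pi_e(\ell_j)$.

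The new game is biregular with constant degrees. If the old game has value $1$, so does the new one.

The value does not increase. Given a labeling of $U\cup W$, label each $v\in V$ by choosing a uniformly random pair $(w,j)$ with $v_j(w)=v$ and taking the $j$-th entry of the label of $w$. The expected fraction of old edges satisfied equals the fraction of new edges satisfied.

For a uniformly random new edge $(u,w)$, and nonnegative functions $\alpha$ on $U$ and $\beta$ on $W$,
$$\mathbb E[\alpha(u)\beta(w)]\le\mathbb E[\alpha]\,\mathbb E[\beta]+\gamma\|\alpha\|_{L^2}\|\beta\|_{L^2}.\tag{2}$$
To see this, average $\alpha$ over the old edges at each $v\in V$. This preserves its mean and does not increase its norm. Then apply Theorem B.2.

**Step 2: Soundness for one pair of arguments.** Let $\mathcal A=U\times\{\pm1\}^{\Sigma_U}$ and $\mathcal B=\mathcal C=W\times\{\pm1\}^{\Sigma_W}$. Sample the following independently:

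- a uniform new edge $e=(u,w)$, with map $\pi$;
- uniform $p\in\{\pm1\}^{\Sigma_U}$, $q\in\{\pm1\}^{\Sigma_W}$ and $\sigma\in\{\pm1\}$;
- $\nu\in\{\pm1\}^{\Sigma_W}$, with independent entries equal to $-1$ with probability $1/10$.

Let $r=\sigma\cdot(p\circ\pi)\cdot q\cdot\nu$, with products taken entrywise. Put $a=(u,p)$, $b=(w,q)$ and $c=(w,r)$. These are uniformly distributed on $\mathcal A$, $\mathcal B$ and $\mathcal C$, respectively. For real functions $f,g,h$ on these sets, define
$$T_0(f,g,h)=\mathbb E[\sigma f(a)g(b)h(c)].$$

Suppose a labeling $\ell$ satisfies every edge. Take $f(u,p)=p(\ell_u)$ and $g(w,q)=h(w,q)=q(\ell_w)$. Then $\sigma f(a)g(b)h(c)=\nu(\ell_w)$, so $T_0(f,g,h)=4/5$.

Now suppose that the value is at most $\gamma$. We claim that for all $f,g,h$,
$$|T_0(f,g,h)|\le\eta\,\|f\|_{L^2}\|g\|_{L^2}\|h\|_\infty.\tag{3}$$

Normalize the three norms to $1$. Write $f_u=f(u,\cdot)$, and define $g_w,h_w$ likewise. Let $\alpha(u)=\|f_u\|_{L^2}$ and $\beta(w)=\|g_w\|_{L^2}$, so that $\mathbb E\alpha^2=\mathbb E\beta^2=1$. For $S\subseteq\Sigma_W$, let $\pi_2(S)$ be the set of labels with an odd number of preimages in $S$.

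Expand the three functions in the Fourier basis. Averaging over $\sigma$ leaves only sets of odd size. Hence the expectation conditional on the edge $e$ is
$$t_e=\sum_{|S|\text{ odd}}(4/5)^{|S|}\,\hat f_u(\pi_2(S))\,\hat g_w(S)\,\hat h_w(S).$$
Put $K=\gamma^{-1/4}$. Call $u$ *heavy* if $\alpha(u)>K$, and *light* otherwise.

*Heavy vertices.* Every Fourier coefficient of $f_u$ is at most $\alpha(u)$ in absolute value, and $\|h_w\|_{L^2}\le1$. By Cauchy–Schwarz, $|t_e|\le\alpha(u)\beta(w)$. The function $\alpha\mathbf 1_{\rm heavy}$ has mean at most $1/K$ and norm at most $1$. So (2) gives
$$\mathbb E\big[|t_e|\mathbf 1_{\rm heavy}(u)\big]\le1/K+\gamma.\tag{4}$$

*Light vertices.* Define
$$Q_e=\sum_{|S|\text{ odd}}\frac{\hat f_u(\pi_2(S))^2\,\hat h_w(S)^2}{|S|}.$$
Since $(4/5)^{2s}\le1/s$ for all integers $s\ge1$, Cauchy–Schwarz gives $|t_e|\le\beta(w)\sqrt{Q_e}$.

Label the vertices independently at random. A light vertex $u$ picks a set $R$ with probability $\hat f_u(R)^2/K^2$, and then a uniform element of $R$. A vertex $w$ picks a set $S$ with probability $\hat h_w(S)^2$, and then a uniform element of $S$. By Parseval's identity, the probabilities at each vertex sum to at most one. In all remaining cases, including that of an empty set, use an arbitrary label.

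Suppose $|S|$ is odd and $R=\pi_2(S)$. Then $R$ is nonempty, and each of its elements has a preimage in $S$. So, given these choices, the edge is satisfied with probability at least $1/|S|$. An edge with a light endpoint $u$ is therefore satisfied with probability at least $Q_e/K^2$.

Since the value is at most $\gamma$, we get $\mathbb E[Q_e\mathbf 1_{\rm light}(u)]\le K^2\gamma$. Another application of Cauchy–Schwarz yields
$$\mathbb E\big[|t_e|\mathbf 1_{\rm light}(u)\big]\le K\sqrt\gamma.\tag{5}$$
Adding (4) and (5) gives $|T_0|\le2\gamma^{1/4}+\gamma\le\eta$, which proves (3).

**Step 3: Soundness for all three pairs.** Draw three independent samples $(a_j,b_j,c_j,\sigma_j)$, $j=1,2,3$, from Step 2. Let $m=|\mathcal A||\mathcal B||\mathcal C|$. Identify each of the sets $\mathcal A\times\mathcal B\times\mathcal C$, $\mathcal B\times\mathcal C\times\mathcal A$ and $\mathcal C\times\mathcal A\times\mathcal B$ with $[m]$, and define
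$$T(x,y,z)=m\;\mathbb E\big[\sigma_1\sigma_2\sigma_3\;x(a_1,b_2,c_3)\;y(b_1,c_2,a_3)\;z(c_1,a_2,b_3)\big].$$

Generate each entry of $\nu$ from a uniform element of $[10]$. Then one sample is a uniform element of a finite set $\Omega$. The ratios $|\Omega|/|\mathcal A|$ and $|\Omega|/|\mathcal B|$ depend only on $\gamma$, because the degrees and alphabets do. Each of the three indices in $T$ is uniform on $[m]$. So listing $\Omega^3$ gives, in polynomial time, a $D$-regular parity system with form $T$ and constant $D=|\Omega|^3/m$.

If the formula is satisfiable, let each of $x^*,y^*,z^*$ be the product of the three sign functions from Step 2, in the appropriate order. By independence,
$$T(x^*,y^*,z^*)=(4/5)^3m\ge m/2 .$$

If the formula is unsatisfiable, condition on samples 2 and 3 and apply (3) to sample 1. Cauchy–Schwarz and the uniformity of the indices then give
$$|T(x,y,z)|\le m\eta\|z\|_\infty\,\mathbb E\big[\|x(\cdot,b_2,c_3)\|_{L^2}\,\|y(\cdot,c_2,a_3)\|_{L^2}\big]\le\eta\|z\|_\infty\|x\|\|y\| .$$
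Here we used $\|x\|=\sqrt m\,\|x\|_{L^2}$. The index $c_2$ is an argument of $y$, and $c_3$ is an argument of $x$. So applying (3) to sample 2 or to sample 3 gives the other two bounds. Thus $T$ is $\eta$-flat. ∎

### C.4 Proof of Theorem 4.2

**A form of degree $d$.** Let $\mu(\xi)$ denote the mean of the entries of $\xi\in\mathbb R^m$, and put
$$L(\xi_1,\dots,\xi_d)=T(\xi_1,\xi_2,\xi_3)\prod_{l=4}^d\mu(\xi_l).$$

If $T$ is $\eta$-flat, so is $L$. For two positions among the first three, this follows from $|\mu(\xi)|\le\|\xi\|_\infty$. For each chosen position $l\ge4$, use $|\mu(\xi_l)|\le\|\xi_l\|/\sqrt m$, and apply $\|\xi\|\le\sqrt m\,\|\xi\|_\infty$ to an argument of $T$ that was not chosen. The factors $\sqrt m$ cancel.

In the planted case, $T(x^*,y^*,z^*)\ge m/2$. So there is an angle $\theta$ with
$$T(\cos\theta\,x^*,\ \sin\theta\,y^*,\ z^*)=m/4.\tag{6}$$
The point $\xi^*=(\cos\theta\,x^*,\sin\theta\,y^*,z^*,\mathbf 1,\dots,\mathbf 1)$ lies in $[-1,1]^{dm}$ and satisfies
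$$L(\xi^*)=m/4,\qquad\|\xi^*\|^2=(d-1)m .$$
The reduction does not know $\xi^*$, but it knows these two values exactly.

**The game.** Let $\zeta_1,\dots,\zeta_r$ be the variables of $\mathscr H$. Add the constant $\zeta_0=1$ and assign it to player 1. Let $I_i\subseteq\{0,\dots,r\}$ be the indices belonging to player $i$. Padding monomials with $\zeta_0$, write
$$\frac4m\,h_i(\zeta)+2(d-1)\sum_{j\in I_i}\zeta_j^2=\sum_{\mathbf j\in\{0,\dots,r\}^d}c_{i,\mathbf j}\,\zeta_{j_1}\cdots\zeta_{j_d},\tag{7}$$
using one tuple $\mathbf j$ for each monomial. Then $\sum_{i,\mathbf j}|c_{i,\mathbf j}|\le C$ for a constant $C\ge1$ that depends only on $\mathscr H$ and $d$. We invoke Theorem 3.5 with $\eta=\delta/((d-1)C)$.

In $\mathscr G$, player $i$ controls a block $\xi^j=(\xi^j_1,\dots,\xi^j_d)\in[-1,1]^{dm}$ for each $j\in I_i$, and has payoff
$$u_i=-\frac12\sum_{j\in I_i}\|\xi^j\|^2+\sum_{\mathbf j}c_{i,\mathbf j}\,L(\xi^{j_1}_1,\dots,\xi^{j_d}_d).$$
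This game has degree at most $d$ and can be written down in polynomial time.

*Flat case.* Clearly $v(0)=0$. The $d$ arguments of each copy of $L$ are disjoint groups of variables, so Lemma B.3 applies to each copy. The matrix $J+I$ is the sum, over $i$ and $\mathbf j$, of $c_{i,\mathbf j}$ times player $i$'s rows of the corresponding Hessian. Therefore $\|J+I\|\le C(d-1)\eta=\delta$.

*Planted case.* Substitute $\xi^j=\zeta_j\xi^*$ for $0\le j\le r$. For each player, this is an injective affine map into that player's box. By (7), the payoff $u_i$ becomes
$$-\frac{(d-1)m}2\sum_{j\in I_i}\zeta_j^2+\frac m4\Big(\frac4m\,h_i(\zeta)+2(d-1)\sum_{j\in I_i}\zeta_j^2\Big)=h_i(\zeta).\qquad∎$$

### C.5 Proofs of Theorem 5.1 and Corollary 5.2

The following inequality replaces the bound on $\|x\|_\infty$ that the box provided.

**Lemma C.1.** *If $T$ is $\eta$-flat, then for all $t\in\mathbb R$ and $x,y,z\in\mathbb R^m$,*
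$$|t\,T(x,y,z)|\le\frac{\sqrt\eta}{2D}\sum_{(a,b,c,\sigma)\in\mathcal E}(t^2+x_a^2)(y_b^2+z_c^2).$$
*The analogous bounds hold with $t$ paired with $y$ or with $z$.*

*Proof.* Write $x=x'+x''$, where $x'$ keeps the entries with $|x_a|\le|t|/\sqrt\eta$. By flatness and regularity,
$$|t\,T(x',y,z)|\le\sqrt\eta\,t^2\|y\|\|z\|\le\frac{\sqrt\eta}{2D}\sum_{\mathcal E}t^2(y_b^2+z_c^2).$$
The other entries satisfy $|t\,x''_a|\le\sqrt\eta\,x_a^2$. Bounding $t\,T(x'',y,z)$ term by term, with $|y_bz_c|\le\frac12(y_b^2+z_c^2)$, gives the rest of the sum. ∎

**The forms.** Let $h$ have variables $\zeta_1,\dots,\zeta_r$. Using one tuple for each monomial, write
$$\frac4m\,h(\zeta)-36\|\zeta\|^4=\sum_{\mathbf j\in[r]^4}c_{\mathbf j}\,\zeta_{j_1}\zeta_{j_2}\zeta_{j_3}\zeta_{j_4}.$$
Then $\sum|c_{\mathbf j}|\le C$ for a constant $C\ge1$ that depends only on $h$.

The vector $w$ consists of variables $t^j\in\mathbb R$ and $x^j,y^j,z^j\in\mathbb R^m$ for $j\in[r]$. For $e=(a,b,c,\sigma)\in\mathcal E$, let $w_e=(t^j,x^j_a,y^j_b,z^j_c)_{j\in[r]}\in\mathbb R^{4r}$. Define
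$$g(w)=\frac1D\sum_{e\in\mathcal E}\|w_e\|^4,\qquad f(w)=g(w)+\sum_{\mathbf j}c_{\mathbf j}\,t^{j_1}\,T(x^{j_2},y^{j_3},z^{j_4}).$$

*Flat case.* Fix a point $w$ and a direction $\dot w$, and put
$$M=\frac1D\sum_e\|w_e\|^2\|\dot w_e\|^2 .$$
The second derivative of $g$ in this direction is
$$\frac1D\sum_e\Big(4\|w_e\|^2\|\dot w_e\|^2+8\langle w_e,\dot w_e\rangle^2\Big)\ge4M .$$
Dropping superscripts, the second derivative of one term $t\,T(x,y,z)$ is
$$2t\big[T(x,\dot y,\dot z)+T(\dot x,y,\dot z)+T(\dot x,\dot y,z)\big]+2\dot t\big[T(\dot x,y,z)+T(x,\dot y,z)+T(x,y,\dot z)\big].$$

Apply Lemma C.1 to each of these six products. In the first three, pair $t$ with the undotted argument. In the last three, pair $\dot t$ with the dotted argument. In every case, one factor in the lemma's sum is at most $\|w_e\|^2$ and the other is at most $\|\dot w_e\|^2$. So each product is at most $\frac12\sqrt\eta\,M$ in absolute value, and the whole expression is at most $6\sqrt\eta\,M$. It follows that
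$$\big|\dot w^{\mathsf T}\nabla^2(f-g)\,\dot w\big|\le\tfrac32C\sqrt\eta\;\dot w^{\mathsf T}\nabla^2g\,\dot w .$$
Taking $\eta=(2\delta/(3C))^2$ gives (A).

*Planted case.* With $\theta$ as in (6), substitute
$$(t^j,x^j,y^j,z^j)=\zeta_j\,(1,\ \cos\theta\,x^*,\ \sin\theta\,y^*,\ z^*).$$
This map is linear and injective, and $\|w_e\|^2=3\|\zeta\|^2$ for every $e$. Hence
$$f=9m\|\zeta\|^4+\frac m4\Big(\frac4m\,h(\zeta)-36\|\zeta\|^4\Big)=h(\zeta).$$
This proves Theorem 5.1.

**Proof of Corollary 5.2.** Apply Theorem 5.1 with $h(\zeta)=-\zeta_1^4$. This gives Statement 1. The polynomial $f(w)+\|w\|^2$ gives Statement 2.

For Statement 3, let $k$ be the number of variables of $f$. Consider the game on $B_k\times B_k$ with
$$u_2(x,y)=-u_1(x,y)=f(x)+\langle x,y\rangle .$$
Its symmetrized Jacobian is $\operatorname{diag}(-\nabla^2f(x),0)$, so it is monotone when $f$ is convex.

Suppose that it has a Nash equilibrium $(\bar x,\bar y)$. The payoff is even, so $(-\bar x,-\bar y)$ is also an equilibrium. Equilibria of a two-player zero-sum game are interchangeable, so $(\bar x,-\bar y)$ is one too. Thus both $\bar y$ and $-\bar y$ maximize $\langle\bar x,\cdot\rangle$ over $B_k$, and the maximum is $0$. Since the origin is interior to $B_k$, this forces $\bar x=0$.

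Player 1's equilibrium conditions now read $f(x)\pm\langle x,\bar y\rangle\ge0$ for all $x\in B_k$. Adding them shows that $f\ge0$ on $B_k$, and hence everywhere by homogeneity. So the game has no equilibrium when $f$ takes a negative value.

Finally, the linear map $(p,p')\mapsto p-p'$ sends the probability simplex in $\mathbb R^{2k}$ onto the unit $\ell_1$-ball in $\mathbb R^k$. Composing each player's action with this map preserves both monotonicity and the absence of equilibria. ∎
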